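# Optimal Bias Reduction for Markovian LSA beyond Richardson-Romberg Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stochastic approximation (LSA) with Markovian noise and a constant step size $\alpha$ has a bias of order $\eta=\alpha t_{\rm mix}$. Richardson-Romberg (RR) extrapolation combines $m$ runs on the same data and lowers the bias to $\eta^m$. We ask how far an arbitrary function of these runs can lower it. For step sizes $\alpha,2\alpha,\dots,2^{m-1}\alpha$ and nondegenerate noise, we construct an estimator with bias $O(\eta^{2^m-1}+\eta^2/t_{\rm mix})$. Its asymptotic covariance is optimal up to a factor that tends to one as $\eta\to0$. The exponent $2^m-1$ cannot be improved: in dimension $2^m$, two problems can produce runs with exactly the same joint law while their solutions differ by order $\eta^{2^m-1}$. Thus, for slowly mixing chains, each additional run doubles the attainable order, whereas RR gains one order. Without nondegeneracy the answer is $\eta^m$, and RR is minimax optimal among all estimators.

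## 1 Introduction

LSA solves a system $\bar A\theta^\star=\bar b$ from noisy evaluations $F(\theta,z)=A(z)\theta-b(z)$ along a Markov chain $(Z_t)$. We consider $m$ runs with constant step sizes $r_1\alpha,\dots,r_m\alpha$, driven by the same chain:
$$
\theta^{(j)}_t=\theta^{(j)}_{t-1}-r_j\alpha\,F(\theta^{(j)}_{t-1},Z_t),\qquad j=1,\dots,m. \tag{1}
$$
Write $\tau=t_{\rm mix}$ and $\eta=\alpha\tau$. The runs are stable when $\eta$ is below a constant. Their Polyak-Ruppert averages $\bar\theta^{(j)}_n$ converge, but to points at distance $O(\eta)$ from $\theta^\star$. The standard remedy is the RR estimator
$$
\bar\theta^{\rm RR}_n=\sum_{j=1}^m\Big(\prod_{i\ne j}\frac{r_i}{r_i-r_j}\Big)\bar\theta^{(j)}_n . \tag{2}
$$

Levin, Naumov and Samsonov (2025) asked whether RR is optimal. For the pair $(\alpha,2\alpha)$ they proved moment bounds whose leading term corresponds to the optimal covariance $\Sigma_\infty$. At a fixed step size, however, the error that survives as $n\to\infty$ is the bias, and for the bias there has been no benchmark. For a class $\mathcal M$ of problems, we take the benchmark to be
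$$
\mathfrak B(\mathcal M)=\inf_{\hat\theta}\ \sup_{\mathcal M}\ \mathbb E\|\hat\theta-\theta^\star\|. \tag{3}
$$
The infimum is over all measurable functions of the $m$ infinite trajectories (1), started at zero. The estimator may know the step sizes and the parameters of the class.

We show that, for nondegenerate noise, the order of (3) is governed by
$$
N=r_1+\dots+r_m .
$$
Our contributions are the following.

- We construct an estimator with bias $O(\eta^N+\eta^2/\tau)$ and asymptotic covariance $(1+o(1))\Sigma_\infty$ as $\eta\to0$ (Theorem 2). It rests on a new expansion in which every *subset* of the runs supplies an extrapolation node, located at the sum of its step sizes.
- We prove the lower bound $c\eta^N$ for all estimators in dimension $d>N$ (Theorem 3). In particular, no processing of a single run improves on the bias order of its average.
- We identify when RR is optimal. It is optimal among functions of the averages, and among all estimators if the noise may be degenerate (Theorem 1).

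The resulting orders in $\eta$ are as follows.

| Step sizes | RR | Optimal order (nondegenerate noise, large $\tau$, $d>N$) |
|---|---|---|
| $\alpha$ | $1$ | $1$ |
| $\alpha,2\alpha$ | $2$ | $3$ |
| $\alpha,2\alpha,3\alpha,\dots,m\alpha$ | $m$ | $m(m+1)/2$ |
| $\alpha,2\alpha,4\alpha,\dots,2^{m-1}\alpha$ | $m$ | $2^m-1$ |

## 2 Related Work

The bias of fixed step sizes under Markovian noise is analyzed by Lauand, Kontoyiannis and Meyn (2023) and by Allmeier and Gast (2024). The closest work to ours, besides Levin, Naumov and Samsonov (2025), is that of Huo, Chen and Xie (2023). They expand the LSA bias as a power series in $\alpha$ and obtain order $m$ from $m$ step sizes. The upper bound in Theorem 1 is a version of their result.

RR has also been studied for SGD (Dieuleveut, Durmus and Bach 2020; Sheshukova et al. 2024; Keslin and Wu 2026; Li et al. 2026), for two-timescale schemes (Kwon et al. 2024; Madhusudanarao and Singh 2026), and for nonsmooth updates (Zhang and Xie 2026). These works combine runs linearly and cancel one term per additional run. We know of no earlier estimator that cancels more, and of no earlier lower bound on (3).

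Several of our tools are classical. Lemma 1 is a form of the elimination of fast variables by a cumulant expansion (van Kampen 1974). Lagged instruments come from system identification (Söderström and Stoica 1983). We also use Kramers-Moyal coefficients, Liouville's formula and Cayley's $\Omega$ operator. The observation that the joint motion of several points reveals more than the motion of one is familiar from stochastic flows (Kunita 1990).

## 3 Notations

The constants $c,C>0$, and those in $O(\cdot)$, depend only on the dimension $d$, the multipliers $r_j$, and the parameters $a,\sigma$ below. They never depend on $\alpha$ or $\tau$. The total variation norm is $\|\mu\|_{\rm TV}=|\mu|(\mathsf Z)$, and $\mathcal F_t=\sigma(Z_s:s\le t)$.

For a nonempty $S\subset\{1,\dots,m\}$, put $r(S)=\sum_{i\in S}r_i$. When $S$ is fixed, we write $W_t=(\theta_t^{(i)})_{i\in S}$. Then $\mathcal P_k$ denotes the polynomials of degree at most $k$ in $w=(\theta_i)_{i\in S}$, and $\|p\|$ is the Euclidean norm of the coefficients of $p$. Functions on $\mathsf Z$ carry the supremum norm. Operators act on vectors of polynomials coordinatewise.

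## 4 Bias of the LSA Iterates

Fix $a\in(0,1/2]$ and $\sigma\in(0,1/(10d)]$.

**UGE 1.** $(Z_t)$ is a stationary Markov chain on a Polish space $\mathsf Z$, with kernel $Q$ and invariant law $\pi$. For an integer $\tau\ge1$ and all $t$,
$$
\sup_{z,z'}\tfrac12\|Q^t(z,\cdot)-Q^t(z',\cdot)\|_{\rm TV}\le4^{-\lfloor t/\tau\rfloor}.
$$

**A1.** We have $\|A(z)\|\le1$, $\|b(z)\|\le1$, $\bar A=\pi(A)$ and $\bar b=\pi(b)$. The matrix $-\bar A$ is Hurwitz, and the solution of $\bar A^\top P+P\bar A=I$ satisfies $\|P\|\le1/(2a)$.

A1 implies $\|\bar A^{-1}\|\le1/a$. Set $\varepsilon(z)=F(\theta^\star,z)$ and
$$
\Sigma_\varepsilon=\lim_{n\to\infty}\frac1n{\rm Cov}\Big(\sum_{t=1}^n\varepsilon(Z_t)\Big),\qquad \Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}.
$$
Always $\Sigma_\varepsilon\preceq C\tau I$. We call the noise nondegenerate if the reverse inequality also holds.

**A2.** $\Sigma_\varepsilon\succeq\sigma\tau I$.

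**A3.** The $r_j$ are distinct positive integers, and every $k\in\{1,\dots,N\}$ equals $r(S_k)$ for some subset $S_k$.

All the step sizes in the table satisfy A3. Let $\mathcal M_0$ be the class of problems satisfying UGE 1 and A1, and let $\mathcal M_\sigma$ be the subclass that also satisfies A2.

**Theorem 1.** *Assume A3, $\tau\ge m+1$ and $\eta\le c$.*

*(a) We have $c\eta^m\le\mathfrak B(\mathcal M_0)\le C\eta^m$. The upper bound is attained by $\lim_n\bar\theta_n^{\rm RR}$.*

*(b) Every function of the limits $\lim_n\bar\theta_n^{(j)}$, $j\le m$, has worst-case error at least $c\eta^m$ on $\mathcal M_\sigma$.*

The proof is in Appendices A.3 and C.1. By (b), an improvement on RR must use the fluctuations of the runs. We now describe what they reveal.

**Eliminating the chain.** Let $E$ be a finite-dimensional normed space, and let $V(z)$ be a measurable family of operators on $E$. For bounded $f:\mathsf Z\to E$, define
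$$
\mathcal Lf(z)=\int Q(z,dz')\,(I+V(z'))f(z').
$$
Elements of $E$ are identified with constant functions.

**Lemma 1.** *Assume UGE 1. There are signed measures $\kappa_l$ on $\mathsf Z^{l+1}$, depending only on $Q$, with $\kappa_0=\pi$ and $\|\kappa_l\|_{\rm TV}\le(24\tau)^l$, for which the following holds. Suppose $\sup_z\|V(z)\|\le\delta\le1/(48\tau)$, and set*
$$
\mathcal Rf=\sum_{l\ge0}\int V(z_1)\cdots V(z_l)f(z_{l+1})\,d\kappa_l\ \in E,\qquad \Gamma=\mathcal R\mathcal L|_E. \tag{4}
$$
*Then $\mathcal R\psi=\psi$ for $\psi\in E$, and $\mathcal R\mathcal L=\Gamma\mathcal R$. Moreover, with absolute constants:*

1. $\|\mathcal L^t(f-\mathcal Rf)\|\le C2^{-t/\tau}\|f\|$;
2. $\|\mathcal L^t\psi\|\le C\|\Gamma^t\psi\|$ *for* $\psi\in E$;
3. $\Gamma=I+\pi(V)+\sum_{t\ge1}\mathbb E[V(Z_0)\{V(Z_t)-\pi(V)\}]+O(\delta^3\tau^2)$.

The proof is in Appendix A.1.

Fix $S$ and $j\in S$. By (1), $W_t=\Phi_{Z_t}(W_{t-1})$ for affine maps $\Phi_z$. We apply the lemma with
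$$
E=\mathcal P_{8N},\qquad V(z)\psi=\psi\circ\Phi_z-\psi,\qquad\delta=C\alpha .
$$
Then $\mathcal L$ is the transition operator of $(Z_t,W_t)$, acting on functions $f(z,w)$ that are polynomial in $w$. None of $\mathcal L,\mathcal R,\Gamma$ raises the degree.

The increments of run $j$ reveal
$$
Y_t=(\theta^{(j)}_t-\theta^{(j)}_{t+1})/(r_j\alpha)=F(\theta^{(j)}_t,Z_{t+1}).
$$
Write $QF(\theta,z)=\int F(\theta,z')Q(z,dz')$. For $\psi\in\mathcal P_{N-1}$, put
$$
f_\psi(z,w)=\psi(w)\,QF(\theta_j,z),\qquad \mathcal K\psi=\mathcal Rf_\psi .
$$
The operator $\mathcal K$ raises the degree by at most one. For any lag $D$,
$$
\mathbb E[\psi(W_t)Y_t-\mathcal K\psi(W_t)\mid\mathcal F_{t-D}]=\mathcal L^D(f_\psi-\mathcal Rf_\psi)(Z_{t-D},W_{t-D}). \tag{5}
$$
The right side decays like $2^{-D/\tau}$. Hence $\mathcal K$ can be estimated from the runs alone, with $W_{t-D}$ as an instrument.

**Bias expansion over subsets.** For a linear map $T$ from $\mathcal P_{N-1}$ to polynomials and a multi-index $\beta$ with $|\beta|<N$, define
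$$
c_\beta[T](w)=\frac1{\beta!}\,T[(\cdot-w)^\beta](w),\qquad \Lambda T=\sum_{|\beta|<N}(-\partial)^\beta c_\beta[T].
$$
If $T=\sum_{|\beta|<N}a_\beta\partial^\beta$, then $c_\beta[T]=a_\beta$. So $\Lambda T=T^*1$, where $T^*$ is the formal adjoint with respect to Lebesgue measure.

**Proposition 1.** *Assume UGE 1, A1 and $\eta\le c$. There are affine maps $q_l:\mathbb R^d\to\mathbb R^d$, independent of $S$, $j$ and $\alpha$, with $q_0(\theta)=\bar A\theta-\bar b$ and $\|q_l\|\le C\tau^l$, such that*
$$
\Big\|\Lambda\mathcal K-\sum_{l=0}^{N-1}\{r(S)\alpha\}^l\,q_l(\theta_j)\Big\|\le C(\eta^N+\eta^2/\tau). \tag{6}
$$

*Proof.* Let $X(z)=\sum_{i\in S}r_iF(\theta_i,z)\cdot\nabla_{\theta_i}$. Taylor's formula gives $V(z)=-\alpha X(z)+O(\alpha^2)$.

In the series (4) for $\mathcal K$, the terms with $l\ge N$ contribute $O(\eta^N)$. Replacing $V$ by $-\alpha X$ in the terms with $1\le l<N$ costs $O(\alpha^2\tau)=O(\eta^2/\tau)$. Since $\Lambda$ is a fixed linear map on a finite-dimensional space, these errors keep their order.

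What remains is a sum of $\kappa_l$-integrals of the operators
$$
T\psi=(-\alpha)^lX(z_1)\cdots X(z_l)\big[QF(\theta_j,z_{l+1})\,\psi\big],
$$
which are differential operators of order at most $l<N$. The function $X(z)^*1$ is minus the divergence of the vector field $X(z)$. It therefore equals the constant $-r(S)\operatorname{Tr}A(z)$, and
$$
T^*1=\{r(S)\alpha\}^l\operatorname{Tr}A(z_1)\cdots\operatorname{Tr}A(z_l)\,QF(\theta_j,z_{l+1}).
$$
Take $q_l(\theta)=\int\operatorname{Tr}A(z_1)\cdots\operatorname{Tr}A(z_l)\,QF(\theta,z_{l+1})\,d\kappa_l$. ∎

**Discussion.** The usual bias expansion involves products of the matrices $A(Z_t)$. Applying $\Lambda$ leaves only their traces, which measure the contraction of volume. These contraction rates add when runs are observed together. Hence a subset $S$ supplies the node $r(S)\alpha$, and $m$ runs can supply $2^m-1$ distinct nodes.

## 5 Analysis of the Subset Extrapolation Procedure

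Set $D=\lceil(N+1)\tau\log_2(1/\eta)\rceil$. Let $\mathbb P_n$ denote the average over $D\le t<n$, and let $\bar\theta_n^{(j)}=\mathbb P_n\theta_t^{(j)}$. For each $k=1,\dots,N$, take $S=S_k$ and any $j=j_k\in S_k$, and perform three steps.

1. For $\psi\in\mathcal P_{N-1}$, define $\hat{\mathcal K}\psi\in\mathcal P_{2N}^d$ by
$$
\mathbb P_n\big[\varphi(W_{t-D})\{\psi(W_t)Y_t-\hat{\mathcal K}\psi(W_t)\}\big]=0\qquad\text{for all }\varphi\in\mathcal P_{2N}. \tag{7}
$$
2. Let $\hat\Pi$ be the least-squares projection onto $\mathcal P_N$ for the sample $(W_t)_{D\le t<n}$. Put $\hat c_\beta=\hat\Pi c_\beta[\hat{\mathcal K}]$ and $\hat h=\sum_{|\beta|<N}(-\partial)^\beta\hat c_\beta$.
3. Put $\hat g_k=\mathbb P_n\hat h(W_t)$, and let $\hat A_k$ be the $\mathbb P_n$-average of the Jacobian of $\hat h$ in $\theta_j$. Define $\hat F_k(\theta)=\hat g_k+\hat A_k(\theta-\bar\theta_n^{(j)})$.

The estimator $\hat\theta_n$ is the solution of
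$$
\sum_{k=1}^N\omega_k\hat F_k(\theta)=0,\qquad\omega_k=(-1)^{k-1}\binom Nk. \tag{8}
$$
If one of these linear systems is singular, we set $\hat\theta_n=0$.

**Theorem 2.** *Assume UGE 1, A1-A3 and $\eta\le c$. For any starting points, $\hat\theta_n$ converges almost surely to a deterministic vector $\theta^\circ$, and*
$$
\|\theta^\circ-\theta^\star\|\le C(\eta^N+\eta^2/\tau). \tag{9}
$$
*Moreover, $\sqrt n(\hat\theta_n-\theta^\circ)\Rightarrow\mathcal N(0,\Sigma^\circ)$, where*
$$
(1-\zeta)\Sigma_\infty\preceq\Sigma^\circ\preceq(1+\zeta)\Sigma_\infty,\qquad\zeta=C\sqrt\eta\,\log^{3/2}(1/\eta). \tag{10}
$$

*Proof sketch.* Under A2, the rescaled runs have nearly the moments of a nondegenerate Gaussian vector, so (7) is well posed. The weights $\omega_k$ cancel all terms of (6) except $q_0$. Fitting polynomials of degree $2N$ before projecting makes the leading sampling error of $\hat c_\beta$ cancel for $\beta\ne0$, which gives (10). The complete proof is in Appendix B. ∎

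The exponent in (9) cannot be improved.

**Theorem 3.** *Let $r_1,\dots,r_m$ be positive integers, $d\ge N+1$, $\tau\ge C$ and $\eta\le c$. There are two problems in $\mathcal M_\sigma$, and a state $o$ of stationary probability $4/5$ in both, with the following properties.*

*(a) Given $Z_0=o$, the $m$ infinite trajectories have the same joint law in both problems, for every choice of starting points.*

*(b) The two solutions are at distance at least $c\eta^N$.*

*Proof sketch.* During a block of $\tau$ steps the chain uses the matrices $G(I-t\alpha G)^{-1}$, where $G$ is random. The products telescope, so that run $j$ reveals only $r_j$ matrix-vector products with $G$. We construct two laws of $G$ that $N$ such products cannot distinguish, but which give different means to $G^{N+1}$. The complete proof is in Appendix C.2. ∎

**Corollary 1.** *Assume A3, $d\ge N+1$, $\tau\ge C$ and $\eta\le c$. Then*
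$$
c\eta^N\le\mathfrak B(\mathcal M_\sigma)\le C(\eta^N+\eta^2/\tau).
$$
*In particular, $\mathfrak B(\mathcal M_\sigma)\asymp\eta^N$ if also $\tau\ge\eta^{2-N}$.*

*Proof.* For the upper bound, use $\lim_n\hat\theta_n$. For the lower bound, the risks of any estimator in the two problems of Theorem 3 add up to at least $4/5$ of the distance between their solutions. ∎

**Remark 1.** Non-integer multipliers do not remove the bias either. For arbitrary real $1=r_1\le\dots\le r_m$, with $d>m^2$, $\tau>m$ and $\eta\le c$, we have $\mathfrak B(\mathcal M_\sigma)\ge c\alpha^{m^2}/\tau$ (Appendix C.3). When $N>m^2$, this also shows that the identity $\mathfrak B(\mathcal M_\sigma)\asymp\eta^N$ requires some lower bound on $\tau$ in terms of $\eta$.

**Discussion.** For the pair $(\alpha,2\alpha)$ of Levin, Naumov and Samsonov (2025), take $d\ge4$ and $\tau^{-2}\le\alpha\le c\tau^{-1}$. The optimal bias is then of order $(\alpha\tau)^3$, while the worst-case bias of RR is of order $(\alpha\tau)^2$. For general $m$, the bounds match when $\eta$ is a fixed small number and $\tau$ is large. This is the regime in which the step size is a fixed fraction of the usual stability threshold.

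Theorem 2 is asymptotic in $n$, and its constants depend on $d$ and $N$. The regression (7) has $\binom{d|S|+2N}{2N}$ features. The estimator therefore establishes what the runs determine, but it is not practical in high dimension.

## 6 Conclusion

We determined the order of the smallest bias obtainable from coupled constant step-size runs of Markovian LSA. It is $m$ when the noise may be degenerate. For nondegenerate noise and slowly mixing chains in dimension $d>N$, it is $N=r_1+\dots+r_m$, and it is attained with no first-order loss of covariance. The exact order under A2 for bounded mixing time remains open, as does attaining order $N$ at a cost linear in the dimension.

## Appendix A. Bias decomposition

### A.1 Proof of Lemma 1

Write $\mathcal L=Q+\mathcal V$, where $\mathcal Vf=Q(Vf)$. The signed kernel $\mathcal G=\sum_{t\ge0}(Q^t-\pi)$ has total variation at most $3\tau$. Define $\mathcal R_0=\pi$ and
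$$
\mathcal R_l=\Big(\mathcal R_{l-1}\mathcal V-\sum_{i+i'=l-1}\mathcal R_i\mathcal V\mathcal R_{i'}\Big)\mathcal G .
$$
By induction, $\mathcal R_l$ has the form of the $l$-th term of (4), with $\kappa_l$ built from $Q$ alone, and
$$
\|\kappa_l\|_{\rm TV}\le6\tau\sum_{i+i'=l-1}\|\kappa_i\|_{\rm TV}\|\kappa_{i'}\|_{\rm TV}.
$$
The Catalan numbers are at most $4^l$, so $\|\kappa_l\|_{\rm TV}\le(24\tau)^l$. Thus $\mathcal R=\sum_l\mathcal R_l$ converges, $\|\mathcal R\|\le2$, and
$$
\mathcal R=\pi+\mathcal R\mathcal V(I-\mathcal R)\mathcal G .
$$
Since $\mathcal G$ annihilates constants, $\mathcal R\psi=\psi$ on $E$. Multiply the last display on the right by $I-Q$ and use $\mathcal G(I-Q)=I-\pi$. This gives $\mathcal R(I-Q)=\mathcal R\mathcal V(I-\mathcal R)$. Equivalently, $\mathcal R\mathcal L=\Gamma\mathcal R$ with $\Gamma=I+\mathcal R\mathcal V|_E$. Since $\mathcal R_1f=\pi(V\mathcal Gf)$, item 3 follows.

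The kernel of $\mathcal R$ is $\mathcal L$-invariant. For $f$ in this kernel and any $z_0$, we have $f=(I-\mathcal R)(f-f(z_0))$. Hence $\|f\|\le3\,{\rm osc}f$, where ${\rm osc}f=\sup_{z,z'}\|f(z)-f(z')\|$. Therefore
$$
{\rm osc}(\mathcal L^\tau f)\le\tfrac14{\rm osc}f+2(e^{\delta\tau}-1)\|f\|\le\tfrac12{\rm osc}f .
$$
Together with $\|\mathcal L^t\|\le2$ for $t\le\tau$, this proves item 1.

On $E$ we have $\mathcal L-\Gamma=(I-\mathcal R)\mathcal V$, so
$$
\mathcal L^t\psi-\Gamma^t\psi=\sum_{i=0}^{t-1}\mathcal L^i(I-\mathcal R)\mathcal V\,\Gamma^{-i-1}\Gamma^t\psi .
$$
Here $\|\Gamma^{-1}\|\le(1-2\delta)^{-1}\le2^{1/(2\tau)}$. By item 1, the sum has norm at most $C\delta\tau\|\Gamma^t\psi\|$. This proves item 2. ∎

### A.2 Stationary runs

We use Proposition 7 of Durmus et al. (2025) in the following form. Under UGE 1 and A1, for each $p\ge2$ there are constants depending only on $p,d,a$ such that $\gamma\tau\le c$ implies
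$$
\big\|(I-\gamma A(Z_t))\cdots(I-\gamma A(Z_1))\big\|_{L^p}\le Ce^{-c\gamma t}.
$$

Take $p=16N$ and extend the chain to negative times. Unrolling (1) gives a stationary ergodic solution in $L^p$. A run from a fixed point approaches it geometrically fast in $L^{8N}$. So for any polynomial of degree at most $4N$ in finitely many consecutive iterates, the time sums for the two versions differ by an almost surely bounded amount. We may therefore use the stationary runs to compute limits and limit laws.

By stationarity and item 1 of Lemma 1,
$$
\mathbb Ef(Z_0,W_0)=\mathbb E(\mathcal Rf)(W_0). \tag{11}
$$

### A.3 Upper bound in Theorem 1

Consider one run with step size $\gamma$. On $\mathcal P_1$, the operator $V(z)$ is exactly linear in $\gamma$. By (4), $\mathcal K1(\theta)=A_\gamma\theta-b_\gamma$, where $A_\gamma$ and $b_\gamma$ are power series in $\gamma$. Their constant terms are $\bar A$ and $\bar b$, and their $l$-th coefficients are at most $C(C\tau)^l$.

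Stationarity gives $\mathbb EY_t=0$. By (11), the stationary mean is $A_\gamma^{-1}b_\gamma$. This function is holomorphic and bounded on a complex disc $|\gamma|\le c/\tau$, and it equals $\theta^\star$ at zero. The weights in (2) reproduce the value at zero of every polynomial of degree below $m$. Cauchy's estimates and the ergodic theorem give
$$
\mathbb E\theta^{(j)}_0=\theta^\star+O(\eta),\qquad\lim_n\bar\theta_n^{\rm RR}=\theta^\star+O(\eta^m). \tag{12}
$$
∎

## Appendix B. Proof of Theorem 2

Fix $S$ and $j\in S$, and put $L=\log(1/\eta)$. Introduce the variables $u_i=(\theta_i-\theta^\star)/\sqrt\eta$. Let $|p|$ be the norm of the coefficients of $p$ in these variables, so that $|p|\le C\|p\|$.

The operators $\mathcal R$ and $\Gamma$ do not depend on the choice of norm. Each term $(-\partial)^\beta c_\beta[T]$ is also unchanged by passing from $w$ to $u$. In this appendix, $c_\beta$ and $\partial^\beta$ refer to $u$.

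### B.1 Moments and mixing

**Lemma 2.** *Under the assumptions of Theorem 2:*

1. $c|p|^2\le\mathbb Ep(W_0)^2\le C|p|^2$ *for* $p\in\mathcal P_{4N}$;
2. $|\mathcal L^tf-\mathbb Ef(Z_0,W_0)|\le Ce^{-c\alpha t}|f|$ *for bounded* $f:\mathsf Z\to\mathcal P_{8N}$;
3. $\|p(W_t)-p(W_{t-D})\|_{L^4}\le C\sqrt\eta\,L\,|p|$ *for* $p\in\mathcal P_{2N}$.

*Proof.* Let $s=\alpha/\sqrt\eta$, so that $s^2=\alpha/\tau$ and $s\tau=\sqrt\eta$. One step maps $u_i$ to $u_i-r_i\alpha A(z)u_i-r_is\,\varepsilon(z)$. With $\nabla_r=\sum_{i\in S}r_i\nabla_{u_i}$,
$$
V(z)=-s\,\varepsilon(z)\cdot\nabla_r-\alpha\sum_ir_i(A(z)u_i)\cdot\nabla_{u_i}+\frac{s^2}2(\varepsilon(z)\cdot\nabla_r)^2+O(s\alpha).
$$
Thus Lemma 1 applies in the norm $|\cdot|$ with $\delta=Cs$. The series in its item 3 is a bilinear expression in $V$ of norm at most $3\tau$. Using $\pi(\varepsilon)=0$, we obtain
$$
\Gamma=I+\alpha\{\mathcal A+O(\sqrt\eta)\},\qquad
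\mathcal A=-\sum_ir_i(\bar Au_i)\cdot\nabla_{u_i}+\frac1{2\tau}\nabla_r^\top\Sigma_\varepsilon\nabla_r . \tag{13}
$$

The operator $\mathcal A$ generates a stable Ornstein-Uhlenbeck process. We check by the Hautus controllability test that its Gaussian invariant law $\nu$ is nondegenerate. Let $(v_i)$ be a left eigenvector of ${\rm diag}(r_i\bar A)$, with eigenvalue $\lambda\neq0$. The nonzero $v_i$ are left eigenvectors of $\bar A$ for the distinct eigenvalues $\lambda/r_i$. Hence $\sum_ir_iv_i\ne0$. Since $\Sigma_\varepsilon\succ0$, this is the required condition.

By A1 and A2, the pair $(\bar A,\Sigma_\varepsilon/\tau)$ ranges over a compact set on which these properties hold. Consequently $c|p|^2\le\nu(p^2)\le C|p|^2$, and $\mathcal A$ is uniformly exponentially stable on $\mathcal P_{8N}$ modulo constants.

Since $\Gamma1=1$, (13) shows for small $\eta$ that $\Gamma^t$ has norm at most $Ce^{-c\alpha t}$ modulo constants. Using also $\nu\mathcal A=0$, we get
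$$
|(\Gamma-I)\Gamma^t\psi|\le C\alpha e^{-c\alpha t}|\psi|,\qquad
|\nu((\Gamma-I)\Gamma^t\psi)|\le C\alpha\sqrt\eta\,e^{-c\alpha t}|\psi| .
$$
So $\Gamma^t\psi$ converges to a constant at rate $Ce^{-c\alpha t}$. That constant is $\mathbb E\psi(W_0)$, because (11) gives $\mathbb E\Gamma\psi(W_0)=\mathbb E\psi(W_0)$. Summing the second bound yields
$$
|\mathbb E\psi(W_0)-\nu(\psi)|\le C\sqrt\eta\,|\psi|,
$$
which proves item 1.

For item 2, center $f$, write $f=(f-\mathcal Rf)+\mathcal Rf$, and apply (11) and items 1 and 2 of Lemma 1. For item 3, each of the $D$ increments has $L^4$ norm at most $Cs|p|$, and $sD\le C\sqrt\eta L$. ∎

### B.2 The limit

Write $\langle\varphi,p\rangle=\mathbb E[\varphi(W_t)p(W_t)]$ and $H(\varphi,p)=\mathbb E[\varphi(W_{t-D})p(W_t)]$. By Lemma 2, on $\mathcal P_{2N}$,
$$
H=\langle\cdot,\cdot\rangle+O(\sqrt\eta L), \tag{14}
$$
and both forms have bounded inverses. By the ergodic theorem, all quantities in steps 1-3 converge almost surely. We mark their limits by $\circ$.

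Since $2^{-D/\tau}\le\eta^{N+1}$, equations (5), (7) and (14) give
$$
|\mathcal K^\circ-\mathcal K|\le C\eta^{N+1}. \tag{15}
$$
The polynomial $c_\beta[\mathcal K]$ has degree at most $|\beta|+1\le N$, so $\Pi^\circ$ fixes it. Hence $|h^\circ-\Lambda\mathcal K|\le C\eta^{N+1}$. This error changes $g_k^\circ$ by $O(\eta^{N+1})$ and $A_k^\circ$ by $O(\eta^{N+1/2})$.

Step 3 reproduces any affine function of $\theta_j$ exactly, and the moments of $W_0$ are bounded. Proposition 1 therefore gives, as affine maps,
$$
F_k^\circ=\sum_{l<N}(k\alpha)^lq_l+O(\eta^N+\eta^2/\tau).
$$
In particular, $A_k^\circ=\bar A+O(\eta)$. For $0\le l<N$ we have $\sum_k\omega_kk^l=\mathbf 1_{\{l=0\}}$. So the coefficients of the limiting equation (8) differ from those of $\bar A\theta-\bar b=0$ by $O(\eta^N+\eta^2/\tau)$. Since $\|\bar A^{-1}\|\le1/a$, this proves the convergence of $\hat\theta_n$ and (9).

### B.3 The covariance

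**A variance bound.** Let $x_t$ be a stationary, square-integrable, $\mathcal F_{t+1}$-measurable function of the chain. Suppose $\mathbb E[x_t\mid\mathcal F_{t-D}]=f(Z_{t-D},W_{t-D})$ for a bounded $f:\mathsf Z\to\mathcal P_{4N}$. By Lemma 2,
$$
\sum_{t\ge0}\|\mathbb E[x_t-\mathbb Ex_t\mid\mathcal F_0]\|_{L^2}<\infty .
$$
For stationary ergodic sequences, this condition implies the central limit theorem with the long-run variance (Gordin 1969). The condition is preserved by linear combinations, so the limit holds jointly over all the subsets $S_k$. The estimator is a smooth function of finitely many such averages, and the delta method gives its asymptotic normality.

For a statistic of this kind, let ${\rm sd}(\cdot)$ be the square root of the trace of its asymptotic covariance. Polynomials are represented by their coefficients in $u$. Then ${\rm sd}$ is a seminorm, and
$$
{\rm sd}(\mathbb P_nx_t)\le C\sqrt D\,\|x_t\|_{L^2}+C\alpha^{-1/2}|f| . \tag{16}
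$$
Indeed, the variables $x_t-\mathbb E[x_t\mid\mathcal F_{t-D}]$ are orthogonal at lags greater than $D$. The covariances of $f(Z_t,W_t)$ are at most $C|f|^2e^{-c\alpha t}$.

In particular, ${\rm sd}(\mathbb P_np(W_t))\le C\alpha^{-1/2}|p|$. Set $\rho=\sqrt{\tau\eta}\,L^{3/2}$, and note that $\alpha^{-1/2}\eta\le\rho$.

**The coefficients $\hat c_\beta$.** Put $e_t(\psi)=\psi(W_t)Y_t-\mathcal K^\circ\psi(W_t)$. For $\varphi\in\mathcal P_{2N}$, define $\varphi^\sharp\in\mathcal P_{2N}$ by $H(\varphi^\sharp,\cdot)=\langle\varphi,\cdot\rangle$. By (14), $|\varphi^\sharp-\varphi|\le C\sqrt\eta L|\varphi|$. Linearizing (7) gives
$$
\langle\varphi,(\hat{\mathcal K}-\mathcal K^\circ)\psi\rangle=\mathbb P_n[\varphi^\sharp(W_{t-D})e_t(\psi)]+o_{\mathbb P}(n^{-1/2}). \tag{17}
$$
By (5) and (15), $\mathbb E[e_t(\psi)\mid\mathcal F_{t-D}]$ is represented by a function of norm at most $C\eta^{N+1}|\psi|$.

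We have $\pi(f_\psi)=\sqrt\eta\,\bar Au_j\psi$ and $|\mathcal R-\pi|\le C\sqrt\eta$. Hence $|\mathcal K^\circ|\le C\sqrt\eta$, and
$$
e_t(\psi)=\psi(W_t)\varepsilon(Z_{t+1})+O_{L^4}(\sqrt\eta\,|\psi|).
$$

Take $\varphi\in\mathcal P_N$ with $|\varphi|=1$, and expand in monomials of $u'$:
$$
\varphi(u)(u'-u)^\beta/\beta!=\sum_i\varphi_i(u)\psi_i(u'),\qquad\varphi_i\in\mathcal P_{2N},\ \psi_i\in\mathcal P_{N-1}.
$$
By (17), the linearization of $\langle\varphi,c_\beta[\hat{\mathcal K}-\mathcal K^\circ]\rangle$ is $\mathbb P_nx_t$, where
$$
x_t=\sum_i\varphi_i^\sharp(W_{t-D})e_t(\psi_i)
=\Big(\sum_i\varphi_i\psi_i\Big)(W_t)\,\varepsilon(Z_{t+1})+O_{L^2}(\sqrt\eta L).
$$
For $\beta\ne0$, setting $u'=u$ shows that $\sum_i\varphi_i\psi_i=0$. Thus (16) bounds ${\rm sd}(\mathbb P_nx_t)$ by $C\rho$ for $\beta\ne0$, and by $C\sqrt{\tau L}$ for $\beta=0$.

The sampling error of the projection adds the term $(\hat\Pi-\Pi^\circ)c_\beta[\mathcal K^\circ]$. Both projections fix $c_\beta[\mathcal K]$, so by (15) this term contributes at most $C\alpha^{-1/2}\eta^{N+1}$. We conclude that
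$$
{\rm sd}(\hat c_\beta)\le C\rho\quad(\beta\ne0),\qquad{\rm sd}(\hat c_0)\le C\sqrt{\tau L}. \tag{18}
$$

**The affine maps.** Take $\varphi=\psi=1$ in (7). Since $\hat\Pi$ preserves empirical means and $\sum_tY_t$ telescopes,
$$
\mathbb P_n\hat c_0(W_t)=\mathbb P_nY_t=O_{\mathbb P}(1/n).
$$
In the norm $\|\cdot\|$, the operator $\mathcal K$ is within $C\eta$ of multiplication by $\bar A\theta_j-\bar b$. Together with (15), this gives $|\partial^\beta c_\beta^\circ|\le C\eta$ for $\beta\ne0$. We also have $|h^\circ|\le C\sqrt\eta$ and $\nabla_{\theta_j}=\eta^{-1/2}\nabla_{u_j}$. The product rule and (18) now yield
$$
{\rm sd}(\hat g_k)\le C\rho,\qquad{\rm sd}(\hat A_k)\le C\sqrt{\tau L/\eta}. \tag{19}
$$

**The averages.** Let $x_t=(A(Z_{t+1})-\bar A)(\theta_t^{(j)}-\theta^\star)$. Telescoping again gives
$$
\bar A(\bar\theta_n^{(j)}-\theta^\star)+\mathbb P_n\varepsilon(Z_{t+1})=-\mathbb P_nx_t+O_{\mathbb P}(1/n).
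$$
Here $\|x_t\|_{L^2}\le C\sqrt\eta$. Also, $\mathbb E[x_t\mid\mathcal F_t]=f(Z_t,W_t)$ with $|f|\le C\sqrt\eta$ and $\pi(f)=0$. It follows that $|\mathcal Rf|\le C\eta$ and $|\mathcal L^Df|\le C\eta$. By (16),
$$
{\rm sd}\big(\bar\theta_n^{(j)}+\bar A^{-1}\mathbb P_n\varepsilon(Z_{t+1})\big)\le C\rho,\qquad{\rm sd}(\bar\theta^{(j)}_n)\le C\sqrt\tau. \tag{20}
$$

**Conclusion.** Let $\Delta$ denote the deviation of a statistic from its limit. Linearizing (8) gives
$$
\Big(\sum_k\omega_kA_k^\circ\Big)\Delta\hat\theta_n=\sum_k\omega_k\Big\{A_k^\circ\Delta\bar\theta_n^{(j_k)}-\Delta\hat g_k-\Delta\hat A_k\,(\theta^\circ-\mathbb E\theta_0^{(j_k)})\Big\}+o_{\mathbb P}(n^{-1/2}).
$$
By (9) and (12), $\theta^\circ-\mathbb E\theta_0^{(j_k)}=O(\eta)$. Using (19), (20), $A_k^\circ=\bar A+O(\eta)$ and $\sum_k\omega_k=1$, we obtain
$$
{\rm sd}\big(\hat\theta_n+\bar A^{-1}\mathbb P_n\varepsilon(Z_{t+1})\big)\le C\rho .
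$$
Thus $|(v^\top\Sigma^\circ v)^{1/2}-(v^\top\Sigma_\infty v)^{1/2}|\le C\rho$ for every unit vector $v$. Since $\Sigma_\infty\succeq\sigma\tau I$, (10) follows. ∎

## Appendix C. Lower bounds

All the examples use the following chain. It has an idle state $o$, which it leaves with probability $1/(4\tau)$. It then passes through a block of $\tau$ states, indexed by $t=0,\dots,\tau-1$, and returns to $o$. Each block is independently of one of two types, with equal probabilities.

- In a *noise block*, $A=0$ and $b=\xi$. The vector $\xi$ is drawn once per block, uniformly from $\{\pm e_1,\dots,\pm e_d\}$.
- A *main block* is specified separately in each example.

The state records the type, the index and the random variable drawn for the block.

For every $z$, we have $Q^\tau(z,\{o\})\ge(1-1/(4\tau))^\tau\ge3/4$, so UGE 1 holds. Moreover $\pi(o)=4/5$, and each block type has stationary probability $1/10$. Noise blocks start at rate $1/(10\tau)$. Given everything except the $\xi$'s, each of them adds $\tau^2I/d$ to the covariance of $\sum_t\varepsilon(Z_t)$. Hence $\Sigma_\varepsilon\succeq\tau I/(10d)$, and A2 holds.

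In each example $\bar A+\bar A^\top\succeq I$. This gives $\|P\|\le1$, as required by A1.

### C.1 Lower bounds in Theorem 1

At $o$, take $A=\lambda I$ and $b=0$, where $\lambda=1/2$ in one problem and $\lambda=1$ in the other. In a main block take $A=I$ and $b=b_te_1$. With $\ell=\lfloor\tau/(m+1)\rfloor$, the numbers $b_t$ are defined by
$$
B(x)=\sum_{t=0}^{\tau-1}b_tx^{\tau-1-t}=2^{-m}(1+x+\dots+x^{\ell-1})\prod_{j=1}^m\{x^\ell-(1-r_j\alpha)^\ell\}.
$$
Then $|b_t|\le1$ and $B(1)\ge c\tau\eta^m$. The solutions
$$
\theta^\star=\frac{B(1)}{\tau(8\lambda+1)}\,e_1
$$
differ by at least $c\eta^m$.

For (a), replace every $\xi$ by zero. If run $j$ enters a main block at zero, it leaves at $r_j\alpha B(1-r_j\alpha)e_1=0$. On $\{Z_0=o\}$, all runs are therefore at zero whenever the chain is idle, and the trajectories do not depend on $\lambda$. The two risks add up to at least $4/5$ of the distance between the solutions. This proves (a).

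By the ergodic theorem, the two problems also have the same stationary means. Restoring the $\xi$'s changes neither these means nor the solutions, because the $\xi$'s are centered and independent of the matrices. Both problems then lie in $\mathcal M_\sigma$, which proves (b). ∎

### C.2 Proof of Theorem 3

**A signed measure that $N$ products cannot detect.** Let $G$ range over $(N+1)\times(N+1)$ matrices, padded with zeros to size $d\times d$. Fix a smooth probability density $\phi$ supported in $\{\|G\|\le1/2\}$, and set
$$
\Omega=\det(\partial/\partial G_{ik})_{i,k\le N+1},\qquad\mu_0(dG)=(\Omega\phi)(G)\,dG .
$$

**Lemma 3.**

1. *Every polynomial of degree at most $N$ has $\mu_0$-integral zero.*
2. $\int G^{N+1}d\mu_0=-N!\,I_{N+1}$.
3. *For fixed $y_1,\dots,y_m\in\mathbb R^d$, every continuous function of $(G^iy_j:1\le i\le r_j,\ j\le m)$ has $\mu_0$-integral zero.*

*Proof.* Integration by parts gives $\int f\,d\mu_0=(-1)^{N+1}\int(\Omega f)\phi\,dG$. Since $\Omega$ is homogeneous of order $N+1$, item 1 follows.

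An entry of $G^{N+1}$ is a sum of monomials $G_{i_0i_1}\cdots G_{i_Ni_{N+1}}$. Such a monomial survives $\Omega$ only if its row indices are distinct and its column indices are distinct. In that case $i_{N+1}=i_0$, and the indices form an $(N+1)$-cycle, whose sign is $(-1)^N$. There are $N!$ such cycles for each $i_0$. This proves item 2.

For item 3, first consider a smooth function of $Gv_1,\dots,Gv_N$ with fixed vectors $v_i$. An orthogonal substitution $G\mapsto GO$ changes $\Omega$ at most by a sign. So we may assume that the function does not depend on column $N+1$. Every monomial of $\Omega$ differentiates in that column, and hence the integral is zero. By approximation, the same holds for continuous functions.

Now let $\chi$ be the function in item 3, and let $\varrho_\epsilon$ be a compactly supported mollifier on $\mathbb R^d$. With $v_{j,0}=y_j$, define
$$
\chi_\epsilon(G)=\int\chi(v)\prod_{j=1}^m\prod_{i=1}^{r_j}\varrho_\epsilon(v_{j,i}-Gv_{j,i-1})\,dv .
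$$
For fixed $v$, the integrand depends on $G$ only through $N$ products with fixed vectors. By Fubini's theorem, $\int\chi_\epsilon\,d\mu_0=0$. As $\epsilon\to0$, $\chi_\epsilon(G)$ converges to $\chi((G^iy_j)_{i,j})$ uniformly on the support of $\mu_0$. ∎

**The two problems.** At $o$, take $A=I$ and $b=e_1$. In a main block, draw $G$ and use
$$
A_t(G)=G(I-t\alpha G)^{-1},\qquad b=0,\qquad0\le t<\tau .
$$
For $\eta\le1$ we have $\|A_t(G)\|\le1$. Define
$$
M_{t,r}(G)=\prod_{i=t}^{t+r-1}(I-i\alpha G),
$$
a polynomial in $G$ of degree at most $r$. Since
$$
I-r\alpha A_t(G)=(I-(t+r)\alpha G)(I-t\alpha G)^{-1},
$$
the products telescope. If run $j$ enters the block at $x_j$, its position after $t$ steps is
$$
M_{t,r_j}(G)\,M_{0,r_j}(G)^{-1}x_j . \tag{21}
$$

Put $J(G)=\prod_j\det M_{0,r_j}(G)=1+O(\alpha)$ and $\mu=\mu_0/J$. Let $\chi$ be a continuous function of all $m$ paths (21) over the block, and let
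$$
\mathcal I(x)=\int\chi({\rm paths}(x,G))\,\mu(dG),\qquad x=(x_1,\dots,x_m).
$$
We claim that $\mathcal I\equiv0$. Let $g$ be continuous and compactly supported. In $\int g(x)\mathcal I(x)\,dx$, substitute $x_j=M_{0,r_j}(G)y_j$ for each fixed $G$. The Jacobian is $J(G)$, which turns $\mu$ into $\mu_0$. For fixed $y$, both $x$ and the paths are now continuous functions of the vectors $G^iy_j$ with $i\le r_j$. Item 3 of Lemma 3 gives $\int g\,\mathcal I\,dx=0$. Since $\mathcal I$ is continuous, the claim follows.

Taking $\chi=1$ shows that $\mu$ has total mass zero. Let $\nu_+$ and $\nu_-$ be its normalized positive and negative parts, so that
$$
\nu_+-\nu_-=2\mu/\|\mu\|_{\rm TV},\qquad0<\|\mu\|_{\rm TV}\le C .
$$
The two problems draw $G$ from $\nu_+$ and from $\nu_-$, respectively.

By the claim, the joint law of the paths in a main block is the same in both problems, from every entrance point. All other parts of the two chains agree, and $G$ is drawn afresh in each block. Induction over the blocks proves (a).

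**The two solutions.** We have $\bar b=\frac45e_1$ and
$$
\bar A_\pm=\frac45I+\frac1{10\tau}\sum_{t<\tau}\int A_t\,d\nu_\pm .
$$
Thus $\bar A_\pm+\bar A_\pm^\top\succeq I$, and both problems lie in $\mathcal M_\sigma$.

Expand $A_t=\sum_{l\ge0}(t\alpha)^lG^{l+1}$ and $1/J=1+\sum_{l\ge1}\alpha^lJ_l(G)$. Here $J_l$ is a homogeneous polynomial of degree $l$, bounded by $C^l$ on the support of $\mu_0$. Items 1 and 2 of Lemma 3 give
$$
\int A_t\,d\mu=-N!\,(t\alpha)^NI_{N+1}+O(\alpha\eta^{N-1}+\eta^{N+1}).
$$
Averaging over $t$ yields
$$
\bar A_+-\bar A_-=-\frac{N!\,\eta^N}{5(N+1)\|\mu\|_{\rm TV}}\big\{I_{N+1}+O(\tau^{-1}+\eta)\big\}.
$$
The vector $\theta_-^\star$ is supported on the first $N+1$ coordinates and has norm at least $4/5$. Finally,
$$
\bar A_+(\theta_-^\star-\theta_+^\star)=(\bar A_+-\bar A_-)\theta_-^\star,\qquad\|\bar A_+\|\le1 .
$$
This proves (b) for $\tau\ge C$ and $\eta\le c$. ∎

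### C.3 Proof of Remark 1

Use the construction of C.2 with matrices $G$ of size $m^2+1$ and with $\mu=\mu_0$. Let a main block apply, in order,
$$
G/r_1,\ \dots,\ G/r_m,\qquad G(I-\alpha G)^{-1},
$$
followed by zero matrices.

The $j$-th of these steps multiplies run $j$ by $I-\alpha G$. This factor cancels the denominator in step $m+1$. Hence every position of every run is a polynomial in $G$ of degree at most $m$, applied to the entrance point. Lemma 3, with $m$ products per run and $m^2$ in total, shows that the path laws agree in the two problems. The same lemma gives
$$
\bar A_+-\bar A_-=-\frac{(m^2)!\,\alpha^{m^2}}{5\tau\|\mu_0\|_{\rm TV}}\{I_{m^2+1}+O(\alpha)\}.
$$
The solutions therefore differ by at least $c\alpha^{m^2}/\tau$, and the argument of Corollary 1 applies. ∎
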